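# A Near-Optimal Trade-Off between Cost and Probability in SSPs with Problem-Independent Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In Stochastic Shortest Path Problems (SSPs) with dead ends, the GUBS criterion weighs probability-to-goal against a utility $u$ of the accumulated cost. For exponential $u$ (eGUBS), Freire, Delgado and Reis proved that an optimal policy has a finite representation, but its size and the time to compute it can be exponential in the input. We show that the size can be made independent of the SSP if the agent accepts a loss $\varepsilon$ and may update its memory at random. For Lipschitz utilities with an exponentially decaying tail, we prove that: (*i*) every finite SSP with positive real costs has an $\varepsilon$-optimal controller with $\tilde O(\varepsilon^{-2/\alpha})$ memory states, where $\alpha\in[1,2]$ is a one-sided smoothness exponent of $u$ that equals 2 for convex utilities; (*ii*) this controller is computable in time polynomial in the input length and $1/\varepsilon$, for rational data and given approximate values and slopes of $u$; and (*iii*) the exponent $2/\alpha$ cannot be improved for any $\alpha$, and deterministic controllers admit no bound independent of the SSP. For eGUBS, this gives a fully polynomial approximation scheme and places the worst-case memory between $\Omega(1/\varepsilon)$ and $O(\varepsilon^{-1}\log^4(1/\varepsilon))$.

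## 1 Introduction

In an SSP (Bertsekas and Tsitsiklis 1991), an agent pays for actions with random outcomes until it reaches a goal. When dead ends exist, a cheap policy may be unsafe and a safe one expensive. Lexicographic criteria always settle this conflict in favor of safety (Kolobov, Mausam, and Weld 2012; Teichteil-Königsbuch 2012). The GUBS criterion (Freire and Delgado 2017) allows a compromise, but its optimal policies depend on the cost already paid.

Freire, Delgado, and Reis (2019) proved that, with exponential utility, an optimal policy becomes stationary once the accumulated cost reaches a value $C_{max}$. Their algorithm, eGUBS-VI, is exact for rational costs and stores one stationary policy for each cost level below $C_{max}$. They identify memory as a main drawback and propose four ways of saving it, without bounds on the loss. Crispino, Freire, and Delgado (2023) add heuristic search over state-cost pairs.

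Sums of differently discounted rewards have a similar structure (Feinberg and Shwartz 1994). Bahmani et al. (2026) solve them in polynomial time when the discount factors are well separated, an assumption that makes the counterpart of $C_{max}$ polynomial. In all these methods the policy counts cost or time exactly, so its size grows with the problem.

We replace the finite-representation theorem with a bound that does not depend on the states, the actions, the probabilities, the costs or the goal reward. The bound covers every Lipschitz utility. For utilities with an exponentially decaying tail, the worst-case number of memory states is as follows, up to logarithmic factors and constants depending on the criterion.

| Lipschitz utility | Memory for loss $\varepsilon$ |
|---|---|
| convex (including eGUBS), or with Lipschitz derivative | $\varepsilon^{-1}$ |
| worst case with $(\alpha-1)$-Hölder derivative, $1<\alpha<2$ | $\varepsilon^{-2/\alpha}$ |
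| with a corner where the derivative jumps down | $\varepsilon^{-2}$ |

Our policies are approximate and randomized, and Theorem 5 shows that both concessions are necessary. To our knowledge, neither a memory bound independent of the SSP nor a fully polynomial approximation scheme was known for eGUBS.

Replacing an exact counter with a random one is an old idea. It underlies approximate counting (Morris 1978), maturity randomization (Carr 1998; Bouchard, El Karoui, and Touzi 2005), phase-type planning (Younes and Simmons 2004), and small-memory strategies in stochastic games (Hansen, Ibsen-Jensen, and Neyman 2025). A random clock with $N$ readings has error of order $N^{-1/2}$, which suggests $\varepsilon^{-2}$ memory states. Our new step is to show that, at every state, the loss *averaged over the readings* is of order $1/N$. Most readings of a fine clock can therefore be handed over to a coarser one.

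## 2 Stochastic Shortest Path Problem

An SSP is a tuple $\langle\mathcal S,\mathcal A,P,c,\mathcal G\rangle$ with finite sets of states and actions, transition probabilities $P(s,a,s')$, real costs $c(s,a)>0$, and goal states $\mathcal G$. The process ends at the first time $T$ with $s_T\in\mathcal G$, and $T=\infty$ if there is no such time. Policies may use the whole history and may randomize. We write $P^*(s)$ for the maximum probability-to-goal from $s$.

We use one standard fact. In a finite Markov decision process, maximum reachability probabilities are attained at all states by one deterministic stationary policy. For rational data, the values and the policy are computable in polynomial time (Baier and Katoen 2008, Section 10.6). After scaling, the same holds for nonnegative terminal rewards. We call a stationary policy that attains $P^*$ a MAXPROB policy.

### 2.1 The GUBS Criterion

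We normalize the utility so that it vanishes at infinity. A history that misses the goal has infinite cost, and hence utility zero.

**Definition 1 (The GUBS criterion** (Freire and Delgado 2017)**).** *A utility is a strictly decreasing function $u:[0,\infty)\to(0,1]$ with limit $0$. Given $K_g>0$, the value of a policy $\pi$ at state $s$, after cost $C\ge0$ has been paid, is*

$$V^\pi(s,C)=\mathrm E\Big[\mathbf 1_{T<\infty}\Big(K_g+u\big(C+\textstyle\sum_{t<T}c(s_t,a_t)\big)\Big)\Big].$$

*The optimal value is $V^*=\sup_\pi V^\pi$. The eGUBS criterion is the case $u(x)=e^{\lambda x}$ with $\lambda<0$.*

Goal histories have priority over the others when $K_g\ge1$. Note also that $V^*(s,C)\ge K_gP^*(s)$.

### 2.2 Finite-State Controllers

We measure memory with stochastic-update strategies, as in Brázdil et al. (2014).

**Definition 2 (Controller).** *A controller has a finite set of nodes at each state. The current node determines a distribution over actions. The node, the action and the next state $s'$ determine a distribution over the nodes of $s'$. The initial node may depend on the initial pair $(s,C)$. The size of the controller, or its number of memory states, is the largest number of nodes at one state.*

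Once started, a controller has no access to the accumulated cost, so its size includes any counter it uses. For example, eGUBS-VI yields a deterministic controller with one node for each multiple of the greatest common divisor of the costs, up to $C_{max}$.

## 3 Regular Utilities

The memory bound depends on how far the utility can fall below its tangents.

**Definition 3 (Regular Utility).** *Let $\alpha\in[1,2]$. A utility is $\alpha$-regular if it is 1-Lipschitz and, for every $y\ge0$, there is $m(y)\in[-1,0]$ such that*

$$u(x)\ge u(y)+m(y)(x-y)-|x-y|^\alpha\qquad\text{for all }x\ge0.$$

The constants 1 only fix the unit of cost. In a suitable unit, every Lipschitz utility is 1-regular. It is $\alpha$-regular if its derivative is $(\alpha-1)$-Hölder, and 2-regular if it is convex. For eGUBS the unit is $1/|\lambda|$.

We reduce all these cases to one.

**Definition 4 (Tame Function).** *A function $\varphi:\mathbb R\to\mathbb R$ is tame if it is 1-Lipschitz and $\varphi(x)+x^2/2$ is convex. A number $g$ is a slope of $\varphi$ at $z$ if*

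$$\varphi(x)\ge\varphi(z)+g\,(x-z)-(x-z)^2/2\qquad\text{for all }x.\tag{1}$$

Equivalently, $g+z$ is a subgradient of $\varphi(x)+x^2/2$ at $z$. The right derivative $\varphi'(z)$ is always a slope. Tameness is preserved by translations, added constants, averages of total weight at most one, and finite-valued suprema.

**Lemma 1 (Tame Approximation).** *Let $u$ be $\alpha$-regular, $0<\eta<1$, $H\ge1$ and $u(H)\le\eta$. There are a number $\kappa\ge1$ with $\kappa/\eta\le20H^2\eta^{-2/\alpha}$ and a tame function $f\ge0$ vanishing on $[1,\infty)$ such that*

$$u(x)-8\eta\le\kappa f(x/H)\le u(x)\qquad\text{for all }x\ge0.$$

*Proof.* Choose a rational $r_0\in[\eta^{1/\alpha}/2,\eta^{1/\alpha}]$ and put $\Lambda=\eta/r_0^2$. Then $1\le\Lambda\le4/\eta$. Considering $|r|\le r_0$ and $|r|>r_0$ separately gives $|r|^\alpha\le\eta+\Lambda r^2$. We also have $\eta|r|\le\eta+\Lambda r^2$.

For each multiple $y$ of $\eta$ in $[0,H+\eta]$, take rationals $u_y\in[0,1]$ and $m_y\in[-1,0]$ within $\eta$ of $u(y)$ and $m(y)$. Define, on $\mathbb R$,

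$$\varphi_y(x)=u_y+m_y(x-y)-2\Lambda(x-y)^2,\qquad \varphi=\max\{0,\ \max_y\varphi_y-4\eta\}.$$

Regularity and the two inequalities above give $\varphi_y\le u+3\eta$ on $[0,\infty)$. For $x\ge0$ with $|x-y|\le\eta/2$, we have $\varphi_y(x)\ge u(x)-4\eta$. Hence $u-8\eta\le\varphi\le u$ on $[0,\infty)$, and $\varphi=0$ on $[H,\infty)$.

The function $\varphi(x)+2\Lambda x^2$ is convex. Wherever $\varphi_y>0$ we have $|x-y|<1$, and so $|\varphi_y'|\le5\Lambda$. Thus $\varphi$ is $5\Lambda$-Lipschitz. Take $\kappa=5\Lambda H^2$ and $f(x)=\varphi(Hx)/\kappa$. □

## 4 An Approximation Algorithm for the GUBS Criterion

Until Theorem 3, fix $K\ge0$ and a tame function $f\ge0$ that vanishes on $[1,\infty)$. Let $x_t$ be the accumulated cost, starting from $x_0=x\in\mathbb R$, and let

$$F(s,x)=\sup_\pi\mathrm E[\mathbf 1_{T<\infty}(K+f(x_T))].$$

Each $F(s,\cdot)$ is tame, by the closure properties above. The algorithm has three phases:

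1. Solve the problem with random clocks of several precisions.
2. Mark the readings at which the next coarser clock does almost as well.
3. Join the remaining readings into one controller.

### 4.1 Planning with a Random Clock

**Definition 5 (Random Clock).** *Let $h=4^{-k}$ for an integer $k\ge1$. Write $c(s,a)=(i+p)h$, with $i$ an integer and $0\le p<1$. When $a$ is executed in $s$, the clock advances by $(i+1)h$ with probability $p$ (a round-up) and by $ih$ otherwise, independently of the next state. Its reading at time $t$ is $z_t$.*

In the *clock problem*, the agent observes the clock increments and receives $\mathbf 1_{T<\infty}(K+f(z_T))$. Let $G(s,z)$ be its optimal value from $z_0=z\in\mathbb R$. For a fixed policy, viewed as a function of past states, actions and increments, changing $z$ only translates $z_T$. Hence $G(s,\cdot)$ is tame.

For $z\ge1$, a MAXPROB policy is optimal and $G(s,z)=KP^*(s)$. On the readings $Z=\{0,h,\dots,1-h\}$, the clock problem is therefore finite, with nonnegative terminal rewards. Fix an optimal deterministic stationary policy $\sigma(s,z)$, continued by MAXPROB for $z\ge1$. By simulating the clock, we can also run $\sigma$ in the original SSP.

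Let $\zeta$ be the first time at which $s_t\in\mathcal G$ or $z_t\ge1$. Let $p_t$ be the round-up probability at time $t<\zeta$, and put $p_t=0$ for $t\ge\zeta$. The clock error $d_t=x_t-z_t$, stopped at $\zeta$, is a martingale whose increments have conditional variance $p_t(1-p_t)h^2$. At most $1/h$ round-ups occur in the steps $t<\zeta$, so

$$\mathrm E\sum_tp_t\le1/h,\qquad \mathrm E(d_\infty-d_0)^2\le h.\tag{2}$$

**Definition 6 (Linearized Value).** *The linearized payoff is*

$$\Pi=\mathbf 1_{T<\infty}\big(K+f(z_T)+f'(z_T)\,d_T\big),$$

*whose last two terms vanish once the clock reaches 1. The line $\ell_{s,z}(x)$ is the expectation of $\Pi$ under $\sigma$, starting from state $s$, reading $z$ and true cost $x$.*

The function $\ell_{s,z}$ is affine, with derivative

$$g(s,z)=\mathrm E[\mathbf 1_{T<\infty}f'(z_T)]\in[-1,1].$$

Using (1) when $z_T<1$, and $f\ge0$ otherwise, we have on every history

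$$\mathbf 1_{T<\infty}(K+f(x_T))\ge\Pi-d_\infty^2/2.\tag{3}$$

Part (c) of the next theorem is the key estimate. A single reading may lose order $\sqrt h$, but the losses of all $1/h$ readings add up to at most a constant.

**Theorem 1 (Average Loss of a Random Clock).** *For a state $s$ and $z\in Z$, let $e(s,z)=F(s,z)+h/2-\ell_{s,z}(z)$. Then:*

(a) *$\ell_{s,z}(x)\le F(s,x)+(x-z)^2/2+h/2$ for all $x\in\mathbb R$;*

(b) *$0\le e(s,z)\le2\sqrt h$; and*

(c) *$\sum_{z\in Z}e(s,z)\le25$.*

*Proof.* Taking expectations in (3) and using (2) gives (a), and hence $e\ge0$.

Next we show that $G(s,z)\ge F(s,z)-h/2$. Start from $x_0=z$ and follow any policy that ignores the clock. Condition on a history of states and actions that reaches the goal. Then $z_T$ has mean $x_T$. Its variance is at most $h(x_T-z)$, because $ph\le c(s,a)$ at every step. If $x_T<1$, inequality (1) gives $\mathrm Ef(z_T)\ge f(x_T)-h/2$. If $x_T\ge1$, then $f(z_T)\ge0=f(x_T)$. This proves the claim, and therefore

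$$e(s,z)\le h+\chi(s,z),\qquad\text{where }\chi(s,z)=G(s,z)-\ell_{s,z}(z).\tag{4}$$

Now run $\sigma$ with $d_0=0$. The process $g_t=g(s_t,z_t)$, stopped at $\zeta$, is a bounded martingale with limit $g_\infty=\mathbf 1_{T<\infty}f'(z_T)$. Thus $\chi=-\mathrm E[g_\infty d_\infty]$. By (2), $|\chi|\le\sqrt h$, which proves (b).

We prove (c) in three steps.

*Step 1: a supermartingale.* Run $\sigma$ from $(s,z)$, translate its final reading, and apply (1) to $f$. This shows that $g(s,z)$ is a slope of $G(s,\cdot)$ at every nonnegative multiple $z$ of $h$, where $g(s,z)=0$ for $z\ge1$. So $\hat g(z)=g(s,z)+z$ is a subgradient of the convex function $\Gamma(z)=G(s,z)+z^2/2$. Define

$$\begin{aligned}B(s,z)&=\Gamma(z+2h)-\Gamma(z)-2h\,\hat g(z)\\&=G(s,z+2h)-G(s,z)-2h\,g(s,z)+2h^2.\end{aligned}$$

Convexity gives

$$0\le h\big(\hat g(z+h)-\hat g(z)\big)\le B(s,z)\le2h\big(\hat g(z+2h)-\hat g(z)\big).$$

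The upper bounds telescope over $Z$ to $2h(2-g(s,0)-g(s,h))$. Hence

$$h\big(g(s,z+h)-g(s,z)\big)\le B(s,z),\qquad\sum_{z\in Z}B(s,z)\le8h.\tag{5}$$

Under $\sigma$, both $G(s_t,z_t)$ and $g_t$ are martingales. By the Bellman inequality, $G(s_t,z_t+2h)$ is a supermartingale. So $B_t=B(s_t,z_t)$, stopped at $\zeta$, is a nonnegative supermartingale.

*Step 2: one transition.* Condition on the history at a time $t<\zeta$, and let $y$ be the next reading if no round-up occurs. The round-up is independent of the next state $s'$, so

$$\begin{aligned}-\mathrm E_t[g_{t+1}(d_{t+1}-d_t)]&=p_t(1-p_t)\,h\,\mathrm E_{s'}[g(s',y+h)-g(s',y)]\\&\le p_t(1-p_t)\,\mathrm E_{s'}B(s',y)\\&\le p_t\,\mathrm E_tB_{t+1}\le p_tB_t.\end{aligned}$$

The martingales $g_t$ and $d_t$ converge in $L^2$. Summing over $t$ therefore gives $\chi(s,z)\le\mathrm E\sum_tp_tB_t$.

*Step 3: a change of time.* Let $N=1/h$ and $A=\sum_tp_t$. For $v\ge0$, let $\tau(v)=\min\{t:p_0+\dots+p_t>v\}$. This is a stopping time, because $p_t$ is known at time $t$. We have

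$$\sum_tp_tB_t=\int_0^\infty B_{\tau(v)}\mathbf 1_{A>v}\,dv.$$

By optional stopping, the integrand has expectation at most $B(s,z)$. By (5), its expectation is also at most $8h\Pr(A>v)$.

Let $J\le N$ be the number of round-ups in the steps $t<\zeta$. Then

$$\mathrm E(A-J)^2=\mathrm E\sum_tp_t(1-p_t)\le N,$$

so $\Pr(A>v)\le N/(v-N)^2$ for $v>N$. Using the first bound on the integrand for $v\le2N$ and the second for $v>2N$, we obtain

$$\chi(s,z)\le2B(s,z)/h+8h.$$

Together with (4) and (5), this gives $\sum_ze(s,z)\le1+16+8$. □

The lines are accurate on whole intervals as well.

**Lemma 2 (Accuracy on Windows).** *Let $w=\sqrt h$ and*

$$R(s,z)=\max_{|x-z|\le w}|F(s,x)-\ell_{s,z}(x)|.$$

*Then $\sum_{z\in Z}R(s,z)\le60$ for every state $s$.*

*Proof.* Put $\hat F(x)=F(s,x)+x^2/2$ and $\Delta(z)=\hat F(z+w)+\hat F(z-w)-2\hat F(z)$. The function

$$E(x)=F(s,x)+(x-z)^2/2+h/2-\ell_{s,z}(x)$$

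is convex, and it is nonnegative by Theorem 1(a). It satisfies $E(z-w)+E(z+w)=2e(s,z)+\Delta(z)$, so this sum bounds $E$ on the window. Hence

$$R(s,z)\le2e(s,z)+\Delta(z)+h.$$

By convexity, $\Delta(z)\le w(\hat F'(z+w)-\hat F'(z-w))$. Split $Z$ into $2/w$ progressions of step $2w$. Along each one, the differences of $\hat F'$ telescope to at most $\hat F'(1+w)-\hat F'(-w)\le4$. Thus $\sum_z\Delta(z)\le8$, and the total is at most $50+8+1$. □

### 4.2 The Multi-Clock Algorithm

*Level* $k$ is the clock with $h_k=4^{-k}$ and $w_k=2^{-k}$. We add the index $k$ to its readings, policy and lines. The *parent* $z^-$ of $z\in Z_k$ is the largest element of $Z_{k-1}$ not exceeding $z$. The special node $\bot$ follows a MAXPROB policy forever.

**Algorithm 1** Multi-Clock Algorithm.

1. **Input:** an SSP, $K$, $f$, and $\varepsilon\in(0,1]$.
2. Let $n$ be the least integer with $4^{-n}\le\varepsilon/8$, and let $\delta=4^{-n}/n$.
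3. For $k=n,\dots,2n$, compute $\sigma_k$ and the lines $\ell^k_{s,z}$.
4. For $k>n$ and $s\notin\mathcal G$, mark $(k,z)$ as *redundant at $s$* if
$$|\ell^k_{s,z}(x)-\ell^{k-1}_{s,z^-}(x)|\le\delta\quad\text{at both points }x=z\pm w_k.$$
5. Define $\mathrm{Enter}(s,k,z)$ as follows. If $s\in\mathcal G$ or $z\ge1$, return $\bot$. Otherwise, while $(k,z)$ is redundant at $s$, replace it with $(k-1,z^-)$. Return the resulting pair.
6. **Return** the following controller.
   - The nodes of a non-goal state are $\bot$ and its unmarked pairs.
   - From $(s,x)$, start at $\mathrm{Enter}(s,2n,h_{2n}\lfloor x/h_{2n}\rfloor)$.
   - At node $(k,z)$ of $s$, execute $\sigma_k(s,z)$, observe $s'$, draw the level-$k$ clock increment $\xi$, and move to $\mathrm{Enter}(s',k,z+\xi)$.

The level never increases. A history therefore changes level at most $n$ times, however many steps it takes.

### 4.3 Theoretical Results about Size and Loss

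**Theorem 2 (Multi-Clock Guarantee).** *Algorithm 1 returns a controller of size $O(\varepsilon^{-1}\log^2(2/\varepsilon))$ whose expected payoff is at least $F(s,x)-\varepsilon$ for all $s$ and $x\ge0$. If the SSP, $K$, and the values of $f$ and $f'$ on $Z_{2n}$ are rational, it runs in time polynomial in their length and $1/\varepsilon$.*

*Proof. Size.* Fix $s$ and $k>n$. Since $z-z^-\le3h_k\le w_k$, the window of radius $w_k$ around $z$ lies in the window of radius $w_{k-1}$ around $z^-$. An unmarked pair therefore satisfies

$$R_k(s,z)+R_{k-1}(s,z^-)>\delta.$$

Each parent has four children, so Lemma 2 leaves at most $300/\delta$ unmarked pairs at level $k$. The size is at most $1+4^n+300n^24^n$, and $4^n<32/\varepsilon$.

*Loss.* If $s\in\mathcal G$ or $x\ge1$, the controller is optimal, so assume otherwise. Let $\pi_k$ behave like the controller, except that it ignores the marks at level $k$ and so never goes below that level. The controller itself is $\pi_n$. Let $U_k$ be the expectation of $\Pi$ under $\pi_k$.

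Under $\pi_k$, the clock error has two parts. The first comes from the initial rounding and the moves to parents. It is nonnegative and at most

$$h_{2n}+\sum_{j=k+1}^{2n}(h_{j-1}-h_j)=h_k.$$

The second is a martingale starting at zero. At most $1/h_j$ round-ups occur at level $j$, so its total variance is at most $\sum_{j\ge k}h_j\le4h_k/3$. Consequently, for every stopping time $\tau\le\infty$,

$$\big(\mathrm E\,d_\tau^2\big)^{1/2}\le h_k+\sqrt{4h_k/3}\le2w_k.\tag{6}$$

The policy $\pi_{2n}$ is $\sigma_{2n}$. Its line and $F(s,\cdot)$ are 1-Lipschitz, so Theorem 1(b) gives

$$U_{2n}\ge F(s,x)-2w_{2n}-2h_{2n}\ge F(s,x)-3\cdot4^{-n}.$$

The policies $\pi_k$ and $\pi_{k-1}$ agree until the first time $\tau$ at which they meet a redundant pair $(k,z_\tau)$. From then on they follow $\sigma_k$ and $\sigma_{k-1}$, respectively. By the Markov property,

$$U_k-U_{k-1}=\mathrm E\Big[\mathbf 1_{\tau<\infty}\big(\ell^k_{s_\tau,z_\tau}-\ell^{k-1}_{s_\tau,z_\tau^-}\big)(x_\tau)\Big].$$

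The difference of the two lines is affine and has absolute value at most $\delta$ at $z_\tau\pm w_k$. Its value at $x_\tau$ is thus at most $\delta(1+|d_\tau|/w_k)$. By (6), $U_k-U_{k-1}\le3\delta$.

Finally, (3) and (6) show that the true expected payoff of $\pi_n$ is at least $U_n-2h_n$. The total loss is at most

$$3\cdot4^{-n}+3n\delta+2\cdot4^{-n}=8\cdot4^{-n}\le\varepsilon.$$

*Time.* There are $n+1$ clock problems, each with $O(|\mathcal S|/\varepsilon^2)$ states. Under $\sigma_k$, both $G$ and $g$ are expected terminal rewards of a finite Markov chain. By the equality in Step 2 of Theorem 1, $\chi$ is an expected total reward in the same chain. Its one-step reward vanishes at recurrent states, where the clock cannot advance. All three quantities are therefore found by solving rational linear systems, and $\ell_{s,z}(x)=G-\chi+g\cdot(x-z)$. □

We can now prove the main result. Costs are measured in the unit of Definition 3.

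**Theorem 3 (Problem-Independent Representation).** *Let $u$ be $\alpha$-regular, $K_g>0$ and $0<\varepsilon\le1/2$. Let $H\ge1$ be an integer with $u(H)\le\varepsilon/9$, and put $Q=H^2\varepsilon^{-2/\alpha}$. Every SSP has a controller $\pi$ of size $O(Q\log^2Q)$, with an absolute implied constant, such that*

$$V^\pi(s,C)\ge V^*(s,C)-\varepsilon P^*(s)\qquad\text{for all }s\in\mathcal S,\ C\ge0.$$

*Suppose that $P$, $c$, $K_g$ and $\varepsilon$ are rational, and that the input includes the $O(H/\varepsilon)$ approximations $u_y,m_y$ of Lemma 1 for $\eta=\varepsilon/9$. Then $\pi$ is computable in time polynomial in the input length and $Q$.*

*Proof.* Take $f$ and $\kappa$ from Lemma 1 with $\eta=\varepsilon/9$. Apply Theorem 2 with costs $c/H$, goal reward $K=K_g/\kappa$ and accuracy $\eta/\kappa$. Since $\kappa/\eta=O(Q)$, the size and time bounds follow. Replacing $u(x)$ with $\kappa f(x/H)$ lowers the value of every policy by an amount in $[0,8\eta]$, so the loss is at most $9\eta=\varepsilon$.

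To obtain the factor $P^*(s)$, first apply the standard Doob transform. Remove the states with $P^*(s)=0$, where any action will do. At the other non-goal states, use the probabilities

$$P(s,a,s')\,P^*(s')/P^*(s).$$

They sum to at most one by the Bellman inequality, and we send the remainder to a new dead end. For every policy, this divides the probability of each goal history from $s$ by $P^*(s)$. A loss of $\varepsilon$ in the new SSP is therefore a loss of $\varepsilon P^*(s)$ in the original one. □

If $u$ has an exponentially decaying tail, then $H=O(\log(1/\varepsilon))$ and the size is $O(\varepsilon^{-2/\alpha}\log^4(1/\varepsilon))$.

**Corollary 1 (Approximation Scheme for eGUBS).** *Let $\lambda<0$, $K_g\ge1$ and $0<\varepsilon\le1/2$. Under eGUBS, every SSP has a controller of size $O(\varepsilon^{-1}\log^4(1/\varepsilon))$, with an absolute implied constant, such that $V^\pi(s,C)\ge(1-\varepsilon)V^*(s,C)$ for all $s$ and $C\ge0$. If all data, including $\lambda$, are rationals written in binary, it is computable in time polynomial in the input length and $1/\varepsilon$.*

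*Proof.* Multiply the costs by $|\lambda|$. The utility becomes $e^{-x}$, which is 2-regular and easy to approximate together with its derivative. Apply Theorem 3 with $H=\lceil\ln(9/\varepsilon)\rceil$, and use $V^*(s,C)\ge P^*(s)$. □

## 5 Lower Bounds

We show that the exponents above are optimal, using an SSP in which the agent must stop at the right accumulated cost.

### 5.1 Timing with Few Nodes

We rely on the following strengthening of a theorem of Aldous and Shepp (1987).

**Theorem 4 (Erlang Is Least Variable** (O'Cinneide 1991)**).** *Let $\tau$ be the absorption time of a continuous-time Markov chain with $M$ transient states and one absorbing state, started among the transient states. Let $\mu=\mathrm E\tau$, and let $X$ be a sum of $M$ independent exponential variables of mean $\mu/M$. Then $\mathrm E\varphi(\tau)\ge\mathrm E\varphi(X)$ for every convex $\varphi$.*

By Stirling's bound, it follows that

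$$\mathrm E|\tau-\mu|\ge\mathrm E|X-\mu|=\frac{2\mu M^Me^{-M}}{M!}\ge\frac{\mu}{2\sqrt M}.\tag{7}$$

**Lemma 3 (Timing Error).** *For each $x_0>0$ there is $c_0>0$ with the following property. If $\tau\in(0,\infty]$ is the time at which a continuous-time Markov chain with at most $M$ other states reaches a given absorbing state, then*

$$\mathrm E\min\{|\tau-x_0|,1\}\ge c_0/\sqrt M.$$

*Proof.* Call the expectation $\rho$. We may assume $\rho<1/2$, and then $\mathrm Ee^{-\tau}\ge e^{-x_0-1}/2$.

Kill the chain at rate 1 and condition on absorption before killing. The result is a Markov chain with at most $M$ transient states. Its absorption time $\tau'$ has the law of $\tau$ reweighted by $e^{-\tau}/\mathrm Ee^{-\tau}$. Since $|t-x_0|e^{-t}\le(1+x_0)\min\{|t-x_0|,1\}$ for $t\ge0$, we have

$$\mathrm E|\tau'-x_0|\le D\rho,\qquad D=2(1+x_0)e^{x_0+1}.$$

The mean $\mu$ of $\tau'$ is therefore within $D\rho$ of $x_0$. By (7),

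$$2D\rho\ge\mathrm E|\tau'-\mu|\ge\frac{x_0-D\rho}{2\sqrt M}.$$

Hence $\rho\ge x_0/(5D\sqrt M)$. □

### 5.2 A Stopping Problem

**Definition 7 (Concave Point).** *Let $\alpha\in[1,2)$. A point $x_0>0$ is $\alpha$-concave for a Lipschitz utility if there are $m\in\mathbb R$ and $b>0$ such that*

$$(m-u'(x))\operatorname{sgn}(x-x_0)\ge b\,|x-x_0|^{\alpha-1}$$

*for almost all $x$ near $x_0$.*

A corner where the derivative jumps down, as at a soft deadline, is 1-concave. For each $\alpha\in[1,2)$, the utility $\exp(-2x-|x-1|^\alpha)$ has an $\alpha$-concave point at 1. It also has an exponentially decaying tail and is $\alpha$-regular in a suitable unit.

**Theorem 5 (Necessary Memory).** *Fix a Lipschitz utility $u$ and $K_g>0$. For each statement below there is $c>0$ such that, for every $M$, the statement holds in some SSP with four states and two actions, at a pair $(s,0)$ with $P^*(s)=1$.*

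(a) *Every controller of size at most $M$ loses at least $c/M$.*

(b) *If $u$ has an $\alpha$-concave point, every controller of size at most $M$ loses at least $cM^{-\alpha/2}$.*

(c) *Every deterministic controller of size at most $M$ loses at least $c$.*

*Proof.* The states are $s$, a detour, a dead end and a goal. The parameters are $q\in(0,1)$, $\beta\in[0,1)$ and a small $\nu>0$. At $s$ there are two actions, both of cost $\nu$:

- *try* reaches the goal with probability $q\nu$, reaches the dead end with probability $(1-q)\nu$, and otherwise stays at $s$;
- *stop* reaches the goal with probability $\beta$, and otherwise reaches the detour.

From the detour, either action reaches the goal surely at cost $1/\nu$.

Let $W_\nu(j)$ be the value of trying up to $j$ times and then stopping, for $j\in\{0,1,\dots,\infty\}$. A Riemann-sum comparison gives $\sup_j|W_\nu(j)-W(\nu j)|\to0$ as $\nu\to0$, where

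$$W(x)=\int_0^xqe^{-y}(K_g+u(y))\,dy+e^{-x}(K_g+\beta u(x)).$$

The function $W$ is continuous on $[0,\infty]$.

*Choosing the parameters.* For (a) and (c), take $x_0>0$ at which $u$ is differentiable with $u'(x_0)<0$. Such a point exists because $u$ is Lipschitz and strictly decreasing. Set $\beta=m=0$ and $\alpha=2$. For (b), take $x_0$ and $m$ from Definition 7, and take $\beta>0$ small. In both cases let

$$q=\frac{K_g+\beta(u(x_0)-m)}{K_g+u(x_0)}.$$

For small $\beta$, we have $q\in(0,1)$, and $q-\beta$ is positive and bounded away from zero. Almost everywhere,

$$W'(x)=e^{-x}\big[(q-\beta)(u(x)-u(x_0))+\beta(u'(x)-m)\big].$$

Near $x_0$, this has the sign of $x_0-x$, and its magnitude is at least a constant times $|x-x_0|^{\alpha-1}$. Outside that neighborhood, $|u(x)-u(x_0)|$ is bounded away from zero and $|u'-m|$ is bounded. So for small $\beta$ the sign is that of $x_0-x$ there too. Hence there is $c_1>0$, independent of $M$ and $\nu$, such that

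$$W(x_0)-W(x)\ge c_1\min\{|x-x_0|,1\}^\alpha\qquad\text{for all }x\in[0,\infty].\tag{8}$$

Stopping after $\lfloor x_0/\nu\rfloor$ tries shows that $V^*(s,0)\ge W(x_0)-o(1)$ as $\nu\to0$.

*Bounding a controller.* Run the controller as if every try returned to $s$, and let $J$ be its number of tries before stopping. Its value is $\mathrm EW_\nu(J)$.

Give each decision an independent exponential duration of mean $\nu$, and let $\tau$ be the total duration, with $\tau=\infty$ if $J=\infty$. Then $\tau$ is an absorption time as in Lemma 3, with the nodes of $s$ as the other states. Given a finite $J$, it has mean $\nu(J+1)$ and variance $\nu^2(J+1)$. By Chebyshev's inequality and the continuity of $W$ on $[0,\infty]$, the value of the controller is $\mathrm EW(\tau)+o(1)$, uniformly over controllers.

By (8), Jensen's inequality and Lemma 3, the loss is at least

$$c_1\big(c_0/\sqrt M\big)^\alpha-o(1).$$

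Choosing $\nu$ small enough proves (a) and (b).

A deterministic controller that repeats a node never stops, so either $J<M$ or $J=\infty$. For fixed $M$, its value is at most $\max\{W(0),W(\infty)\}+o(1)$. Together with (8), this proves (c). □

Part (a) shows that every Lipschitz utility, including the exponential one, needs $\Omega(1/\varepsilon)$ memory states in the worst case. In particular, exactly optimal policies admit no bound independent of the SSP. Part (b) matches the exponent $2/\alpha$ of Theorem 3. Part (c) shows that randomization is necessary.

## 6 Conclusion

For Lipschitz utilities, near-optimal GUBS policies have representations whose number of memory states does not depend on the SSP. When the tail decays exponentially, the worst-case number over $\alpha$-regular utilities is $\varepsilon^{-2/\alpha}$, up to logarithmic factors. For eGUBS, this replaces a table indexed by all cost levels below $C_{max}$ with a controller of size nearly linear in $1/\varepsilon$, computable in polynomial time for rational data.

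Two gaps remain. We do not know whether the logarithmic factors are necessary. For slowly decaying utilities, Theorem 3 is still independent of the SSP, but its factor $H^2$ need not be sharp. We have not optimized the constants or evaluated the algorithm experimentally.

## References

Aldous, D., and Shepp, L. 1987. The least variable phase type distribution is Erlang. *Stochastic Models* 3(3):467–473.

Bahmani, S.; Paul, S.; Schewe, S.; Tasdighi Kalat, S.; and Trivedi, A. 2026. Social welfare under heterogeneous time preferences. arXiv:2605.12251.

Baier, C., and Katoen, J.-P. 2008. *Principles of Model Checking*. MIT Press.

Bertsekas, D. P., and Tsitsiklis, J. N. 1991. An analysis of stochastic shortest path problems. *Mathematics of Operations Research* 16(3):580–595.

Bouchard, B.; El Karoui, N.; and Touzi, N. 2005. Maturity randomization for stochastic control problems. *Annals of Applied Probability* 15(4):2575–2605.

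Brázdil, T.; Brožek, V.; Chatterjee, K.; Forejt, V.; and Kučera, A. 2014. Markov decision processes with multiple long-run average objectives. *Logical Methods in Computer Science* 10(1).

Carr, P. 1998. Randomization and the American put. *Review of Financial Studies* 11(3):597–626.

Crispino, G. N.; Freire, V.; and Delgado, K. V. 2023. GUBS criterion: Arbitrary trade-offs between cost and probability-to-goal in stochastic planning based on expected utility theory. *Artificial Intelligence* 316:103848.

Feinberg, E. A., and Shwartz, A. 1994. Markov decision models with weighted discounted criteria. *Mathematics of Operations Research* 19(1):152–168.

Freire, V., and Delgado, K. V. 2017. GUBS: A utility-based semantic for goal-directed Markov decision processes. In *Proceedings of AAMAS*, 741–749.

Freire, V.; Delgado, K. V.; and Reis, W. A. S. 2019. An exact algorithm to make a trade-off between cost and probability in SSPs. In *Proceedings of ICAPS*.

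Hansen, K. A.; Ibsen-Jensen, R.; and Neyman, A. 2025. Stochastic games with limited public memory. arXiv:2505.02623.

Kolobov, A.; Mausam; and Weld, D. S. 2012. A theory of goal-oriented MDPs with dead ends. In *Proceedings of UAI*, 438–447.

Morris, R. 1978. Counting large numbers of events in small registers. *Communications of the ACM* 21(10):840–842.

O'Cinneide, C. A. 1991. Phase-type distributions and majorization. *Annals of Applied Probability* 1(2):219–227.

Teichteil-Königsbuch, F. 2012. Stochastic safest and shortest path problems. In *Proceedings of AAAI*, 1825–1831.

Younes, H. L. S., and Simmons, R. G. 2004. Solving generalized semi-Markov decision processes using continuous phase-type distributions. In *Proceedings of AAAI*.
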